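\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\Rate}{\mathrm{Rate}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\SC}{\operatorname{sc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Price of Smooth Regularizers for Online Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every symmetric instance of online linear optimization has a regularizer with which
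Follow-the-Regularized-Leader (FTRL) is minimax optimal up to a universal constant.
Gatmiry, Schneider and Jegelka compute one by smoothing it and then approximating it locally by
low-degree functions. We determine how smooth such a regularizer can be. We construct a
$d$-dimensional instance on which every constant-factor optimal regularizer has $k$-th
derivative at least $(ckd)^{(k-2)/2}$ for all $3\le k\le cd$, and we prove an upper bound of the
same form for every instance. Their bound $O(d^{k/4})$ can therefore be improved for $k\le3$, is
tight for $k=4$, and fails for every $k\ge5$.

The obstruction disappears at order $\Theta(d)$: every instance has a constant-factor optimal
regularizer that is a single polynomial of degree $O(d)$, and degree $\Omega(d)$ is necessary.
More generally, regularizers of degree $n\le d$ lose a worst-case factor of $\sqrt{d/n}$ in
regret, up to a factor $\sqrt{\log(2d/n)}$. The same trade-off governs the range of
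self-concordant regularizers. These lower bounds concern the actual regret of FTRL, with any
fixed learning rate.
\end{abstract}

\section{Introduction}

In Online Linear Optimization (OLO), a learner picks points $x_1,\dots,x_T$ from a convex action
set $\X\subset\R^d$ and an adversary answers with vectors $\ell_1,\dots,\ell_T$ from a convex
loss set $\LL$. The learner pays $\sum_t\ip{x_t}{\ell_t}$, and its \emph{regret} is the amount by
which this exceeds the cost of the best single action. For large $T$ the minimax regret is about
$\Rate(\X,\LL)\sqrt T$, where $\Rate(\X,\LL)$ depends on the geometry of the two sets.

The standard algorithm is Follow-the-Regularized-Leader (FTRL), which is specified by a convex
function on $\X$ called the regularizer. Gatmiry, Schneider and Jegelka~\cite{gsj}, sharpening a
theorem of Srebro, Sridharan and Tewari~\cite{sst}, showed that when $\X$ and $\LL$ are centrally
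symmetric some regularizer achieves regret $O(\Rate(\X,\LL)\sqrt T)$. They also gave an algorithm
that finds one. It rests on a structural statement: the optimal regularizer can be chosen with
bounded derivatives, so that it is described by its second-order Taylor expansions on a grid.

This raises the question of how tame an optimal regularizer can be. The tamest regularizers are
quadratics, which correspond to preconditioned gradient descent and can lose a factor
$\sqrt{d/\log d}$~\cite{ld}. That example leaves a lot of room. Could a Hessian that varies at a
dimension-free speed always suffice? Could a quartic polynomial, or one of degree $\log d$,
replace the grid altogether? Lower bounds for approximating one given function do not answer
these questions, since an instance has many optimal regularizers and they need not be close to
each other.

\subsection{Our contributions}

We answer these questions with one hard instance and matching constructions. Scale the problem so
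that $\X$ contains the Euclidean unit ball and $\Rate(\X,\LL)=1$.

We first find the exact growth of the derivatives. In the worst case over instances, the smallest
$k$-th derivative of a constant-factor optimal regularizer is
\[
  \big(\Theta(kd)\big)^{(k-2)/2}\qquad\text{for all }3\le k\le cd .
\]
Theorem~3 of~\cite{gsj} states the bound $O(d^{k/4})$ without restricting $k$. Its proof treats
$k\le3$, which is all that their algorithm uses.\footnote{That proof smooths at width
$\sigma=d^{-1/4}$, for which Corollary~1 of~\cite{gsj} bounds the range of the smoothed function
only by $O(\sqrt d)$. We do not rely on this step. Our Theorem~\ref{thm:upper} implies their
bounds for $k\le3$, so our lower bound does not affect their algorithmic result.}
The two bounds compare as follows.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
order $k$ & $1$ & $2$ & $3$ & $4$ & fixed $k\ge5$ & $k\ge Cd$\\
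\midrule
stated in \cite{gsj} & $O(d^{1/4})$ & $O(d^{1/2})$ & $O(d^{3/4})$ & $O(d)$ & $O(d^{k/4})$ & \\
this paper & $O(1)$ & $O(1)$ & $\Theta(d^{1/2})$ & $\Theta(d)$ & $\Theta(d^{k/2-1})$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

The last column is a new universality theorem: a single polynomial of degree $O(d)$ is always
optimal up to a constant, however ill-conditioned $\X$ and $\LL$ are. Our lower bound shows that
degree $o(d)$ is not enough.

We then allow the regret to be $K$ times the optimum. Up to a factor $\log K$, the necessary and
sufficient degree is $d/K^2$. This interpolates between gradient descent and universality. The
quantity $d/K^2$ is also, with the same precision, the necessary and sufficient range of a
self-concordant regularizer. Degree and self-concordance are both invariant under linear changes
of coordinates, so the obstruction does not come from measuring derivatives in the Euclidean norm.

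Finally, we show that the cubic coefficient of the piecewise ``quasi-quadratic'' regularizers
of~\cite{gsj} must be $\Omega(\sqrt d)$, however many pieces are used.

\section{Related Work}

\paragraph{Universality and restricted regularizers.}
The universality results of~\cite{sst,gsj} descend from Pisier's martingale characterization of
uniformly convex norms~\cite{pisier}. The closest lower bound to ours is due to Levy and
Duchi~\cite{ld}. They show that on the $\ell_1$ ball, unconstrained mirror descent with any
quadratic regularizer loses a factor $\sqrt{d/\log d}$. Our bound has the same order at degree
two. We know of no earlier regret lower bound for regularizers of higher degree or with bounded
higher derivatives. To extract convexity from a regret guarantee we use an adversary that moves
back and forth, as Gravin, Peres and Sivan~\cite{gps} do for multiplicative weights.

\paragraph{Smoothing and polynomial approximation.}
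Moreau envelopes give dimension-free bounds on second derivatives. Nemirovskii and
Semenov~\cite{ns} showed that uniform approximation on a Hilbert ball cannot in general be pushed
one order further. Our lower bound is a quantitative counterpart of their result for
regularizers. Higher-order randomized smoothing is a standard tool in oracle
complexity~\cite{ah,bb}, and Kornowski and Shamir~\cite{ks} prove dimension-dependent lower bounds
for smoothing with few queries. Our bounds place no restriction on computation.
Barvinok~\cite{barvinok} approximates any norm within a constant factor by a root of a polynomial
of degree $O(d)$, but an approximation of this kind says nothing about strong convexity. We use
kernels that are squares of band-limited functions, a classical device in Jackson-type theorems
that also appears in~\cite{dkn}. Replacing independent signs, block by block, with signs of
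bounded independence is familiar from pseudorandomness~\cite{mz}.

\paragraph{Self-concordant regularizers.}
Abernethy, Hazan and Rakhlin~\cite{ahr} brought self-concordance~\cite{nn} into online learning.
Bubeck and Eldan~\cite{be} proved self-concordance for the log-Laplace transform and its
conjugate. Gopi, Lee, Liu, Shen and Tian~\cite{gllst} used this transform to build strongly convex
self-concordant regularizers, and bounded their range on $\ell_p$ balls. Our upper bound in
Section~\ref{sec:sc} adapts their idea to arbitrary instances. The new point there is the lower
bound, which covers every self-concordant function.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and
$\osc_A f=\sup_Af-\inf_Af$. Logarithms are natural. The letters $c,C$ and all asymptotic notation
hide positive universal constants, unless a parameter is said to be fixed.

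\subsection{Online linear optimization}

An instance is a pair of origin-symmetric compact convex sets $\X,\LL\subset\R^d$ with nonempty
interiors. Let $h(\theta)=\max_{x\in\X}\ip\theta x$. Let $\norm\cdot_\LL$ be the norm with unit
ball $\LL$, and let $\norm v_{\LL^c}=\max_{\ell\in\LL}\ip v\ell$ be its dual. The regret is
\[
  \Reg=\sum_{t=1}^T\ip{x_t}{\ell_t}-\min_{x\in\X}\sum_{t=1}^T\ip x{\ell_t},
\]
where $x_t$ depends on $T$ and on $\ell_1,\dots,\ell_{t-1}$. We write $V_T$ for its minimax value
and put $\Rate(\X,\LL)=\limsup_TV_T/\sqrt T$.

\begin{assumption}\label{as:norm}
The instance is \emph{normalized}: $B\subseteq\X$ and $\Rate(\X,\LL)\le1$.
\end{assumption}

This costs nothing. If $rB\subseteq\X$ and the rate is $\rho$, then $(\X/r,\,r\LL/\rho)$ is
normalized with rate exactly $1$. A regularizer $f$ for it corresponds to $\rho^2f(x/r)$ in the
scaling of~\cite{gsj}, which multiplies the $k$-th derivative by $\rho^2/r^k$.

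\begin{fact}\label{fact:walk}
Let $\epsilon_t$ be independent uniform signs, and let $\ell_t\in\LL$ depend only on
$\epsilon_1,\dots,\epsilon_{t-1}$. Then $\E\,h(\sum_{t\le T}\epsilon_t\ell_t)\le V_T$.
Consequently, if $\nu$ is a distribution on $\LL$ and $\gamma$ is a centered Gaussian vector with
covariance $\E_\nu\ell\ell^\top$, then $\E\,h(\gamma)\le\Rate(\X,\LL)$.
\end{fact}

The first expectation is the expected regret of any learner against the losses
$\epsilon_t\ell_t$. The second claim follows by drawing the $\ell_t$ independently from $\nu$ and
applying the central limit theorem. Taking $\nu$ to be a point mass shows that, when
$B\subseteq\X$,
\begin{equation}\label{eq:radius}
  |\ell|\le h(\ell)\le\sqrt{\pi/2}\;\Rate(\X,\LL)\qquad(\ell\in\LL).
\end{equation}

\subsection{Regularizers and their regret}

A \emph{regularizer} is a lower semicontinuous convex function $f:\X\to\R\cup\{+\infty\}$ that is
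finite in the interior of $\X$. FTRL with regularizer $f$ plays
\[
  x_t\in\operatorname*{arg\,min}_{x\in\X}\Big(\sqrt T f(x)+\sum_{s<t}\ip x{\ell_s}\Big),
\]
with ties broken by a fixed function of the cumulative loss.

\begin{definition}
A regularizer is \emph{$K$-good at horizon $T$} if FTRL has regret at most $K\sqrt T$ on every
sequence in $\LL^T$. It is \emph{$K$-good} if this holds for all $T$.
\end{definition}

Our lower bounds concern one horizon at a time, so any fixed learning rate can be absorbed into
$f$. A continuous function $f$ is \emph{$\alpha$-strongly convex} if
$f(y+v)+f(y-v)-2f(y)\ge\alpha\norm v_{\LL^c}^2$ whenever $y\pm v$ lie in its domain. This is
equivalent to the usual definition, and the norm will always be $\norm\cdot_{\LL^c}$.

\begin{fact}[{\cite[Theorem 2.11]{shalev}}]\label{fact:ftrl}
If $f$ is $\alpha$-strongly convex on $\X$, then it is $(\osc_\X f+1/\alpha)$-good.
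\end{fact}

\begin{fact}\label{fact:dual}
Let $\Phi:\R^d\to\R$ be convex with
$\Phi(\theta+u)+\Phi(\theta-u)-2\Phi(\theta)\le\beta\norm u_\LL^2$ for all $\theta,u$. Then its
Fenchel conjugate $\Phi^*$ is $(1/\beta)$-strongly convex in the interior of its domain.
\end{fact}

To see this, test $\Phi^*(y\pm v)$ at $\theta\pm u$. The sum is at least
$2(\ip\theta y-\Phi(\theta))+2\ip uv-\beta\norm u_\LL^2$, and we maximize over $\theta$ and $u$.

\subsection{Measures of smoothness}

A convex $C^3$ function $F$ is \emph{self-concordant} if
$|D^3F(x)[v,v,v]|\le2\,(D^2F(x)[v,v])^{3/2}$ for all $x,v$. This condition becomes easier as $F$
is scaled up, so the meaningful quantity is how large $F$ has to be.

\begin{definition}
For a regularizer $f$, let $\deg f$ be its degree as a polynomial, and let
\begin{align*}
  M_k(f)&=\sup\big\{|D^kf(x)[v,\dots,v]|:\ x\in\operatorname{int}\X,\ |v|=1\big\},\\
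  \SC(f)&=\inf\big\{\osc_{\X/2}(\lambda f):\ \lambda>0,\
          \lambda f\text{ is self-concordant on }\operatorname{int}\X\big\}.
\end{align*}
These are $+\infty$ if, respectively, $f$ is not a polynomial, $f$ is not $C^k$, or no such
$\lambda$ exists.
\end{definition}

We use $\X/2$ so that the lower bound on $\SC$ is meaningful for barriers. Our upper bound holds
on all of $\X$. A symmetric multilinear form on a Euclidean space attains its norm on the
diagonal, so $M_k(f)$ also bounds mixed derivatives along unit vectors.

\section{Main Result and Overview}

Our main result is the following example.

\begin{theorem}[Good regularizers cannot be smooth]\label{thm:lower}
Let $K\ge1$, and suppose that $D:=d/(K^2\log 2K)\ge C$. There is a normalized instance in $\R^d$
with $\Rate(\X,\LL)\ge1/6$ on which every regularizer $f$ that is $K$-good at some horizon
$T\ge2^{12}K^2d$ satisfies
\begin{enumerate}
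\item $\displaystyle M_k(f)\ge\frac cK\bigg(\frac{c\sqrt{kd}}{K^2\sqrt{\log 2K}}\bigg)^{k-2}$
      for every $3\le k\le cD$,
\item $\deg f\ge cD$,
\item $\SC(f)\ge cD$.
\end{enumerate}
\end{theorem}

Each of the three bounds is matched on every instance, apart from the factors of $\log 2K$.

\begin{theorem}[Matching regularizers]\label{thm:upper}
Let $K\ge20$. Every normalized instance in $\R^d$ has $K$-good regularizers $f_1,f_2,f_3$ with
\begin{enumerate}
\item $M_1(f_1)\le K$ and
      $\displaystyle M_k(f_1)\le\frac CK\bigg(\frac{C\sqrt{kd}}{K^2}\bigg)^{k-2}$
      for every $k\ge2$,
\item $\deg f_2\le2+Cd/K^2$,
\item $\SC(f_3)\le Cd/K^2$.
\end{enumerate}
Each $f_i$ is $(1/K)$-strongly convex on $\X$ and has $\osc_\X f_i\le K$.
\end{theorem}

For any fixed $K\ge20$ the two theorems agree up to constants, and give the table in the
introduction. For growing $K$ we do not know which side of the logarithmic gap is correct.
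Solving the second parts for $K$ gives the price of a prescribed degree.

\begin{corollary}[The price of degree $n$]
Let $2\le n\le d$. Every instance has a polynomial regularizer of degree at most $n$ with regret
$O(\sqrt{d/n})\cdot\Rate(\X,\LL)\sqrt T$. On some instance, for all large $T$, every such
regularizer has regret $\Omega\big(\sqrt{d/(n\log(2d/n))}\big)\cdot\Rate(\X,\LL)\sqrt T$.
\end{corollary}

The idea of the lower bound is as follows. Suppose that the adversary charges one coordinate per
round. Then a good regularizer must curve along every coordinate, and so it grows quickly along a
path of independent random signs. Now let the action set contain only the paths in a small sample
space of bounded independence. There are few of these, so multiplicative weights has small regret
and a good regularizer must stay small along them. A low-degree polynomial cannot tell the two
kinds of path apart. A function with small $k$-th derivative cannot either, provided that we draw
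a fresh sample before its Taylor expansion becomes inaccurate. We carry this out in
Section~\ref{sec:lower}.

The upper bounds start from a regularizer that is optimal for the dilated set $S\X$, where
$S\approx K^2$. In Section~\ref{sec:smooth} we show that it can be averaged against noise of size
$S$ while its range on $\X$ stays $O(S)$. Gaussian noise gives $f_1$. In Section~\ref{sec:poly} we
use band-limited noise, for which one Taylor polynomial is accurate on all of $\X$. In
Section~\ref{sec:sc} we replace averaging by the log-Laplace transform.

\section{A Smoother Optimal Regularizer}\label{sec:smooth}

In this section and the next two, fix $K\ge20$ and put $S=(K/14)^2>2$. Call a function $G$
\emph{admissible} if it is $(1/9)$-strongly convex on $\X$ and $\osc_\X G\le5S$. By
Fact~\ref{fact:ftrl}, $G/\sqrt S$ is then $K$-good, because $5\sqrt S+9\sqrt S=K$. It also has the
properties in the last sentence of Theorem~\ref{thm:upper}. So it is enough to find smooth
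admissible functions.

We start from the existence of an optimal regularizer, in dual form. This is essentially
Theorem~7 of~\cite{gsj}. Appendix~\ref{app:potential} gives a short proof with explicit constants.

\begin{lemma}[Rate $\to$ potential]\label{lem:potential}
If $\Rate(\X,\LL)\le1$, there is an even convex function $\Psi$ on $\R^d$ with
$h\le\Psi\le h+2$ and $\Psi(\theta+u)+\Psi(\theta-u)-2\Psi(\theta)\le8\norm u_\LL^2$ for all
$\theta,u$.
\end{lemma}

We dilate the conjugate of $\Psi$ and take a Moreau envelope. This bounds the Hessian before any
noise is added.

\begin{lemma}[The base regularizer]\label{lem:base}
Suppose that $\Rate(\X,\LL)\le1$ and $\LL\subseteq RB$. There is an even, $(1/9)$-strongly convex
function $g:\R^d\to[0,\infty)$ with $R^2$-Lipschitz gradient such that
\begin{equation}\label{eq:base}
  g(Sx+z)\le2S^2+\tfrac12R^2|z|^2\qquad(x\in\X,\ z\in\R^d).
\end{equation}
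\end{lemma}

\begin{proof}
Let $\Phi(\theta)=S^2\Psi(\theta/S)+|\theta|^2/(2R^2)$ and $g=\Phi^*+2S^2$. Since
$\Phi(0)\le2S^2$, we have $g\ge0$. Since $\Phi(\theta)\ge Sh(\theta)+|\theta|^2/(2R^2)$, we
have~\eqref{eq:base}. The second differences of $\Phi$ are at most
$8\norm u_\LL^2+|u|^2/R^2\le9\norm u_\LL^2$, so Fact~\ref{fact:dual} gives strong convexity.
Finally, $\Phi-|\cdot|^2/(2R^2)$ is convex, so $\nabla\Phi^*$ is $R^2$-Lipschitz.
\end{proof}

Averaging $g$ raises its values to order $S^2$. Almost all of this increase is an additive
constant, which does not affect FTRL.

\begin{lemma}[Averaging is cheap]\label{lem:average}
Let $g$ be as in Lemma~\ref{lem:base}, and let $Z$ be a symmetric random vector with
$R^2\,\E|Z|^2\le2S^2$. Then $G(x)=\E\,g(x+Z)$ is $(1/9)$-strongly convex, and
$0\le G(tx)-G(0)\le3St$ for $x\in\X$ and $0\le t\le S$. In particular, $G$ is admissible.
\end{lemma}

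\begin{proof}
Strong convexity is preserved by averaging translates. The function $G$ is even and convex, so it
is minimized at $0$. We have $G(0)\ge0$, and $G(Sx)\le3S^2$ by~\eqref{eq:base}. Convexity gives
$G(tx)-G(0)\le(t/S)\cdot3S^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
By~\eqref{eq:radius} we may take $R^2=2$. Let $Z\sim N(0,\sigma^2I)$ with $\sigma=S/\sqrt d$, let
$G$ be as in Lemma~\ref{lem:average}, and put $f_1=G/\sqrt S$. Fix a unit vector $v$. For $x\in\X$
we have $x+v\in2\X$, so $\ip{\nabla G(x)}v\le G(x+v)-G(x)\le6S$. Thus $M_1(f_1)\le6\sqrt S\le K$.

For $k\ge2$, we put two derivatives on $g$ and the rest on the Gaussian density:
\[
  \partial_v^kG(x)=\sigma^{2-k}\,
  \E\big[\partial_v^2g(x+Z)\,\mathrm{He}_{k-2}(\ip Zv/\sigma)\big].
\]
Here $\mathrm{He}_j$ is the Hermite polynomial, whose Gaussian second moment is $j!$, and
$0\le\partial_v^2g\le2$ almost everywhere. Hence
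$M_k(G)\le2\sigma^{2-k}\sqrt{(k-2)!}\le2(\sqrt{kd}/S)^{k-2}$.
\end{proof}

\section{Approximating the Regularizer by One Polynomial}\label{sec:poly}

A Taylor polynomial is accurate on $\X$ if we control derivatives along every vector of $\X$, and
not only along Euclidean unit vectors. We obtain this control from noise whose Fourier transform
is supported in a multiple of the polar body $\{h\le1\}$. Such noise is available whenever $\X$
has small Gaussian width.

\begin{lemma}[Gaussian width $\to$ band-limited noise]\label{lem:kernel}
Suppose that $\E\,h(\gamma)\le1$ for $\gamma\sim N(0,I)$. Then $|x|^2\le\pi/2$ on $\X$. Moreover,
there is a symmetric random vector $Z_0$ with a density such that $\E|Z_0|^2\le6d$ and the
characteristic function of $Z_0$ is supported in $\{h\le4\}$.
\end{lemma}

The proof is in Appendix~\ref{app:kernel}. We also use Bernstein's inequality~\cite{boas} in the
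following form. If $u$ is bounded and continuous on $\R^d$ and its distributional Fourier
transform is supported in a compact set $\Omega$, then $u$ is smooth and
$\norm{\partial_x^nu}_\infty\le(\max_{\xi\in\Omega}|\ip\xi x|)^n\norm u_\infty$ for all $x$ and
$n$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
By the Kiefer--Wolfowitz theorem~\cite{kw}, there is a distribution $\nu$ on $\LL$ such that
$\Sigma=\E_\nu\ell\ell^\top$ is invertible and $\ell^\top\Sigma^{-1}\ell\le d$ on $\LL$. Replace
$(\X,\LL)$ by $(\Sigma^{1/2}\X,\Sigma^{-1/2}\LL)$. This preserves the rate, admissibility and
degree, and we will not use $B\subseteq\X$ again. Now $\LL\subseteq\sqrt d\,B$, and
Fact~\ref{fact:walk} gives the hypothesis of Lemma~\ref{lem:kernel}.

Take $R^2=d$ and $Z=SZ_0/(2d)$. Then $R^2\E|Z|^2\le\frac32S^2$, so Lemma~\ref{lem:average} applies
and $\osc_\X G\le3S$. For a unit vector $v$, the function $\partial_v^2G$ is the convolution of
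$\partial_v^2g$ with the density of $Z$. It is therefore continuous and bounded by $d$, and its
Fourier transform is supported in $\{h\le\omega\}$, where $\omega=8d/S$.

Let $n=\lceil e^2\omega\rceil$, and let $P$ be the Taylor polynomial of $G$ at $0$ of degree
$n+1$. Then $\partial_v^2P$ is the Taylor polynomial of $\partial_v^2G$ of degree $n-1$. For
$x\in\X$, Taylor's theorem and Bernstein's inequality give
\[
  |\partial_v^2(P-G)(x)|\le\frac{d\,\omega^n}{n!}\le d\Big(\frac{e\omega}n\Big)^n
  \le de^{-n}\le\frac dn\le\frac S8 .
\]
Put $Q(x)=P(x)+S|x|^2/16$. On $\X$ the Hessian of $Q-G$ lies between $0$ and $(S/4)I$, and $Q-G$
vanishes at $0$ together with its gradient. So $Q-G$ is convex on $\X$ and
$0\le Q-G\le S|x|^2/8\le S$ there. Thus $Q$ is admissible, and $f_2=Q/\sqrt S$ has degree at most
$n+1\le2+8e^2d/S$.
\end{proof}

\section{A Self-Concordant Optimal Regularizer}\label{sec:sc}

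We use the log-Laplace transform, following~\cite{be,gllst}, with three known results. A centered
real log-concave variable $Y$ has $|\E Y^3|\le2(\E Y^2)^{3/2}$ \cite[Lemma 2]{be}. The conjugate
of a self-concordant function on $\R^d$ with positive definite Hessian is
self-concordant~\cite{nn}. A density on $\R$ that is $e^{-\kappa t^2/2}$ times a log-concave
function has variance at most $1/\kappa$~\cite{bl}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 3]
Take $g$ from Lemma~\ref{lem:base} with $R^2=2$. Put $\beta=d/S^2$ and
\[
  \Lambda(\theta)=\log\int e^{\ip\theta y-\beta g(y)}\,dy-\log\int e^{-\beta g(y)}\,dy,
  \qquad F=\Lambda^*.
\]
Both functions are even, convex and nonnegative, and vanish at $0$. The second and third
derivatives of $\Lambda$ at $\theta$ are the central moments of the log-concave density
proportional to $e^{\ip\theta y-\beta g(y)}$. So $\Lambda$ and $F$ are self-concordant.

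For $\ell\in\LL$, the function $g(y)-\ip\ell y^2/18$ is convex. Marginals of log-concave functions
are log-concave, so $\ip\ell y$ has variance at most $9/\beta$ under each of these densities.
Hence $D^2\Lambda[u,u]\le(9/\beta)\norm u_\LL^2$, and $F/\beta$ is $(1/9)$-strongly convex by
Fact~\ref{fact:dual}.

For $x\in\X$, substitute $y=(Sx+y')/2$ in the first integral. By convexity and~\eqref{eq:base},
$g(y)\le S^2+g(y')$. Therefore
\[
  \Lambda(\theta)\ge\ip\theta{Sx/2}-d\log2-\beta S^2+\Lambda(\theta/2)\ge\ip\theta{Sx/2}-2d .
\]
Thus $F(Sx/2)\le2d$, and convexity gives $F\le4d/S$ on $\X$. So $F/\beta\le4S$ on $\X$, and
$F/\beta$ is admissible. The regularizer $f_3=F/(\beta\sqrt S)$ has $\SC(f_3)\le4d/S$.
\end{proof}

\section{Lower Bound on the Smoothness of Good Regularizers}\label{sec:lower}

\subsection{The instance}

Fix $K\ge1$. Let $q$ be the least positive integer with $q/\log(eq)\ge2^{19}K^2$, so that
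$q=\Theta(K^2\log 2K)$ and $\log(eq)=\Theta(\log 2K)$. Put
\[
  N=\lfloor d/q\rfloor,\qquad m=2N\log(eq),\qquad a=m^{-1/2}.
\]
The hypothesis $D\ge C$ ensures that $N\ge5$ and $N=\Theta(D)$. Note that $25\le m\le d$.

For each $3\le k\le N$, choose a distribution $\mu_k$ on $\{\pm1\}^{kq}$ under which any $k-1$
coordinates are independent and uniform, and whose support has size at most
\[
  \sum_{i<k}\binom{kq}i\le(eq)^k .
\]
It exists by Carath\'eodory's theorem (see~\cite{km}): we need the nonconstant multilinear
monomials of degree less than $k$ to have mean zero, and they do under the uniform distribution.

Let $b_k=\lfloor N/k\rfloor$. Concatenate any $b_k$ words from the support of $\mu_k$, keep any
initial segment of the result, and pad it with zeros to length $d$. Let $W$ consist of all these
vectors, over all $3\le k\le N$, and their negatives. Then
\[
  |W|\le2N(Nq+1)(eq)^N\le(eq)^{2N}=e^m .
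\]
The hard instance is
\begin{equation}\label{eq:instance}
  \X=B+2a\operatorname{conv}(W),\qquad\LL=\{\ell:\ \norm\ell_1\le1/4\}.
\end{equation}

\begin{lemma}[The instance is easy to learn]\label{lem:rate}
The instance~\eqref{eq:instance} is normalized, and its rate is at least $1/6$.
\end{lemma}

\begin{proof}
Play the sum of a learner on $B$ and a learner on $2a\operatorname{conv}(W)$. The two regrets add.
On $B$, gradient descent has regret at most $\sqrt T/4$. The second learner has at most $e^m$
experts with losses in $[-a/2,a/2]$, so multiplicative weights has regret at most
$a\sqrt{Tm/2}=\sqrt{T/2}$ \cite[Theorem 2.2]{cbl}. The sum is below $\sqrt T$. The lower bound
is~\eqref{eq:radius} with $\ell=e_1/4$.
\end{proof}

\subsection{What small regret says about the regularizer}

We do not assume that $f$ is strongly convex or has small range. The next lemma derives enough of
both from the regret. Write
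\[
  \Delta_jf(y)=\tfrac12\big(f(y+ae_j)+f(y-ae_j)\big)-f(y).
\]
Since $a\le1/5$, the points $y\pm ae_j$ are interior to $\X$ for all $y\in\X/2$.

\begin{lemma}[Small regret $\to$ range and curvature]\label{lem:geometry}
Let $f$ be $K$-good for~\eqref{eq:instance} at a horizon $T\ge2^{12}K^2d$, with $\min_\X f=0$.
Then for all $y\in\X/2$ and all $j$,
\[
  f(y)\le K\qquad\text{and}\qquad\Delta_jf(y)\ge\frac{a^2}{2^{10}K}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:geometry}. The adversary steers the learner to $y$ and then
oscillates along coordinate $j$.

\subsection{A pseudorandom path}

Fix $3\le k\le N$, and write $b=b_k$ and $\delta=a\sqrt{kq}$. Draw $\xi^1,\dots,\xi^b$
independently from $\mu_k$, and regard $\xi^i$ as a vector of $\R^d$ supported on the $i$-th block
of $kq$ coordinates. The path
\[
  y_0=0,\qquad y_i=y_{i-1}+a\xi^i
\]
has steps of Euclidean length $\delta$. It stays in $aW\subseteq\X/2$, even when each step is
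taken one coordinate at a time. From $b\ge N/(2k)$ and $N\ge d/(2q)$ we get
\begin{equation}\label{eq:params}
  b\delta^2\ge\frac q{4\log(eq)}\ge2^{17}K^2,\qquad
  \delta^2\le\frac{kq^2}{d\log(eq)}\le\frac{CkK^4\log 2K}d .
\end{equation}
The next lemma says that a smooth function grows along this path as it would for independent
signs.

\begin{lemma}[Smoothness $\to$ growth on each block]\label{lem:block}
Let $f$ be as in Lemma~\ref{lem:geometry}, with $M=M_k(f)<\infty$. For $1\le i\le b$,
\[
  \E f(y_i)-\E f(y_{i-1})\ge\delta^2\Big(\frac1{2^{10}K}-\frac{M\delta^{k-2}}{(k-2)!}\Big).
\]
\end{lemma}

\begin{proof}
Condition on $y=y_{i-1}$, and write $\xi=\xi^i$. For $j$ in the $i$-th block, let $\xi_{<j}$ be
$\xi$ with coordinates $j,j+1,\dots$ set to zero. Let $P$ be the Taylor polynomial of $f$ at $y$
of degree $k-1$. Then
\begin{equation}\label{eq:telescope}
  \E P(y+a\xi)-P(y)=\sum_j\E\,\Delta_jP(y+a\xi_{<j}).
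\end{equation}
For fully independent signs this follows by revealing one sign at a time. Both sides are
expectations of polynomials of degree at most $k-1$ in $\xi$, so it also holds under $\mu_k$.
Independent signs may lead outside $\X$, but only $P$ was evaluated there.

At interior points of $\X$ within distance $\delta$ of $y$, Taylor's theorem gives
\[
  |f-P|\le\frac{M\delta^k}{k!},\qquad|\partial_j^2(f-P)|\le\frac{M\delta^{k-2}}{(k-2)!}.
\]
These points include $y+a\xi$, and $y+a\xi_{<j}+te_j$ for $|t|\le a$. Replacing $P$ by $f$
in~\eqref{eq:telescope} therefore causes a total error of at most
\[
  \frac{M\delta^k}{k!}+kq\cdot\frac{a^2}2\cdot\frac{M\delta^{k-2}}{(k-2)!}
  \le\frac{M\delta^k}{(k-2)!}.
\]
Each $y+a\xi_{<j}$ lies in $\X/2$. By Lemma~\ref{lem:geometry}, the $kq$ terms
$\Delta_jf(y+a\xi_{<j})$ sum to at least $\delta^2/(2^{10}K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
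Subtract a constant so that $\min_\X f=0$. Fix $3\le k\le N$, and assume $M=M_k(f)<\infty$. By
Lemma~\ref{lem:geometry}, $\E f(y_b)-f(y_0)\le K$. Summing Lemma~\ref{lem:block} over $i$ and
using~\eqref{eq:params}, we obtain
\[
  \frac1{2^{10}K}-\frac{M\delta^{k-2}}{(k-2)!}\le\frac K{b\delta^2}\le\frac1{2^{17}K}.
\]
Hence
\[
  M\ge\frac{(k-2)!}{2^{11}K\,\delta^{k-2}}\ge\frac1{2^{11}K}\Big(\frac k{3e\delta}\Big)^{k-2},
\]
and the bound on $\delta$ in~\eqref{eq:params} gives part~1. In particular $M_N(f)>0$, so
$\deg f\ge N$. This is part~2. Part~3 uses the same path with $k=5$, and is proved in
Appendix~\ref{app:sc}.
\end{proof}

\subsection{Maxima of smooth pieces}

The algorithm of~\cite{gsj} outputs a maximum of finitely many functions, each a quadratic minus
$\frac L6|x-x_i|^3$. Such a maximum need not be differentiable, but each piece has an
$O(L)$-Lipschitz Hessian. The next theorem shows that no choice of grid can certify a
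constant-factor optimal regularizer unless $L=\Omega(\sqrt d)$.

\begin{theorem}[Many pieces do not help]\label{thm:pieces}
On the instance~\eqref{eq:instance}, let $f$ be a maximum of finitely many $C^2$ functions whose
Hessians are $L$-Lipschitz in operator norm. If $f$ is $(1/K)$-strongly convex on $\X$ and
$\osc_\X f\le K$, then $L\ge c\sqrt d/(K^3\sqrt{\log 2K})$.
\end{theorem}

The proof is in Appendix~\ref{app:pieces}. By Theorem~\ref{thm:upper}, a single $C^2$ piece
achieves $L=O(\sqrt d/K^3)$.

\begin{thebibliography}{99}
\small
\bibitem{ahr} J.~Abernethy, E.~Hazan and A.~Rakhlin. Competing in the dark: An efficient algorithm
for bandit linear optimization. COLT, 2008.
\bibitem{ah} N.~Agarwal and E.~Hazan. Lower bounds for higher-order convex optimization.
arXiv:1710.10329, 2017.
\bibitem{bb} C.~S.~Bai and B.~Bullins. Tight lower bounds under asymmetric high-order H\"older
smoothness and uniform convexity. arXiv:2409.10773, 2024.
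\bibitem{barvinok} A.~Barvinok. Approximating a norm by a polynomial. In \emph{Geometric Aspects
of Functional Analysis}, Springer, 2003.
\bibitem{boas} R.~P.~Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{bl} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J. Functional Analysis} 22, 1976.
\bibitem{be} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal
self-concordant barrier. arXiv:1412.1587, 2014.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge
University Press, 2006.
\bibitem{dkn} I.~Diakonikolas, D.~Kane and J.~Nelson. Bounded independence fools degree-2
threshold functions. FOCS, 2010.
\bibitem{gsj} K.~Gatmiry, J.~Schneider and S.~Jegelka. Computing optimal regularizers for online
linear optimization. arXiv:2410.17336, 2024. We follow the numbering of this version.
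\bibitem{gllst} S.~Gopi, Y.~T.~Lee, D.~Liu, R.~Shen and K.~Tian. Algorithmic aspects of the
log-Laplace transform and a non-Euclidean proximal sampler. arXiv:2302.06085, 2023.
\bibitem{gps} N.~Gravin, Y.~Peres and B.~Sivan. Tight lower bounds for multiplicative weights
algorithmic families. ICALP, 2017.
\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems.
\emph{Canadian J. Mathematics} 12, 1960.
\bibitem{km} D.~Koller and N.~Megiddo. Constructing small sample spaces satisfying given
constraints. \emph{SIAM J. Discrete Mathematics} 7, 1994.
\bibitem{ks} G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization.
arXiv:2104.06763, 2021.
\bibitem{ld} D.~Levy and J.~C.~Duchi. Necessary and sufficient geometries for gradient methods.
arXiv:1909.10455, 2019.
\bibitem{mz} R.~Meka and D.~Zuckerman. Pseudorandom generators for polynomial threshold functions.
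STOC, 2010.
\bibitem{ns} A.~S.~Nemirovskii and S.~M.~Semenov. On polynomial approximation of functions on
Hilbert space. \emph{Math. USSR Sbornik} 21, 1973.
\bibitem{nn} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex
Programming}. SIAM, 1994.
\bibitem{pisier} G.~Pisier. Martingales with values in uniformly convex spaces.
\emph{Israel J. Mathematics} 20, 1975.
\bibitem{shalev} S.~Shalev-Shwartz. Online learning and online convex optimization.
\emph{Foundations and Trends in Machine Learning} 4, 2012.
\bibitem{sst} N.~Srebro, K.~Sridharan and A.~Tewari. On the universality of online mirror descent.
NeurIPS, 2011.
\end{thebibliography}

\appendix

\section{An Optimal Potential}\label{app:potential}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $n$ be so large that $V_T\le2\sqrt T$ for all $T\ge n$. Define
\[
  \Psi_n(\theta)=\sup\ \E\big[h(\theta+Y_\tau/\sqrt n)-4\tau/n\big],
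\]
where the supremum is over walks $Y_t=\sum_{s\le t}\epsilon_s\ell_s$ as in Fact~\ref{fact:walk}
and bounded stopping times $\tau$. The function $\Psi_n$ is even and convex. Taking $\tau=0$ gives
$\Psi_n\ge h$.

Split the stopped walk at the times $n,2n,4n,\dots$. Its increment between times $2^jn$ and
$2^{j+1}n$ vanishes unless $\tau>2^jn$. Conditionally on the first $2^jn$ signs, this increment is
again a walk of length $2^jn$, because $0\in\LL$. By subadditivity of $h$ and
Fact~\ref{fact:walk},
\[
  \frac{\E\,h(Y_\tau)}{\sqrt n}\le2+2\sum_{j\ge0}2^{j/2}\,\mathbb P(\tau>2^jn)
  \le2+\frac{4\,\E\tau}n ,
\]
where we used $\sum_j2^j\mathbf 1\{\tau>2^jn\}\le2\tau/n$. Thus $\Psi_n\le h+2$.

Starting a walk with the step $\pm\ell$, for $\ell\in\LL$, and then continuing near-optimally
shows that
\[
  \Psi_n(\theta+\ell/\sqrt n)+\Psi_n(\theta-\ell/\sqrt n)-2\Psi_n(\theta)\le8/n .
\]
Sum this at the points $\theta+i\ell/\sqrt n$ for $|i|<p$, with weights $p-|i|$. We find that the
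second difference with step $p\ell/\sqrt n$ is at most $8p^2/n$. Each $\Psi_n$ is Lipschitz with
the constant of $h$, so a subsequence converges locally uniformly to some $\Psi$. Letting
$p/\sqrt n\to t$ shows that the second difference of $\Psi$ with step $t\ell$ is at most $8t^2$.
\end{proof}

\section{Proofs for Sections~\ref{sec:poly} and~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

For $x\in\X$ we have $\sqrt{2/\pi}\,|x|=\E|\ip\gamma x|\le\E\,h(\gamma)\le1$. This proves the
first claim and shows that $h$ is $\sqrt{\pi/2}$-Lipschitz.

Let $\varphi$ be the standard Gaussian density, let $\chi=\max(2-h,0)$, and let
$\psi=\chi\sqrt\varphi$. The function $\psi$ is Lipschitz and supported in the compact set
$\{h\le2\}$. It satisfies $\int\psi^2=\E\chi(\gamma)^2\ge(\E\chi(\gamma))^2\ge1$. Since
$\nabla\psi(\xi)=(\nabla\chi(\xi)-\chi(\xi)\xi/2)\sqrt{\varphi(\xi)}$ almost everywhere,
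\[
  \int|\nabla\psi|^2\le2\,\E|\nabla\chi(\gamma)|^2+\tfrac12\,\E\big[\chi(\gamma)^2|\gamma|^2\big]
  \le\pi+2d\le6d .
\]
Let $Z_0$ have density $|\hat\psi|^2/\int\psi^2$, where $\hat\psi$ is the unitary Fourier
transform. This density is even because $\psi$ is real. By Plancherel's theorem,
$\E|Z_0|^2=\int|\nabla\psi|^2/\int\psi^2\le6d$. The characteristic function of $Z_0$ is the
normalized autocorrelation of $\psi$, so it is supported in $\{h\le4\}$. \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

Let $\Phi(\theta)=\max_{x\in\X}(\ip\theta x-f(x))$, and let $x(\theta)\in\partial\Phi(\theta)$ be
the maximizer selected by FTRL. Then $\Phi(0)=0$ and $\Phi\le h$. Put
$\theta_t=-T^{-1/2}\sum_{s\le t}\ell_s$, so that $x_t=x(\theta_{t-1})$. In each round the
adversary may move $\theta_t$ by any vector of $\ell_1$-norm at most $\eta=1/(4\sqrt T)$. By
telescoping,
\begin{equation}\label{eq:identity}
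  K\ge\frac{\Reg}{\sqrt T}=\big(h(\theta_T)-\Phi(\theta_T)\big)+\sum_{t=1}^TA_t,
\end{equation}
where $A_t=\Phi(\theta_t)-\Phi(\theta_{t-1})-\ip{x(\theta_{t-1})}{\theta_t-\theta_{t-1}}$. The
term $h(\theta_T)-\Phi(\theta_T)$ and every $A_t$ are nonnegative.

\paragraph{Range.}
The adversary can reach any $\theta$ with $|\theta|\le3K$ within
$\lceil3K\sqrt d/\eta\rceil\le3T/16+1\le T/2$ rounds, and can then stay there.
By~\eqref{eq:identity}, $\Phi(\theta)\ge h(\theta)-K$ for all such $\theta$. Let $y\in\X/2$. Since
$h(\theta)\ge|\theta|$,
\[
  \ip\theta y-\Phi(\theta)\le K-h(\theta)/2\le K-|\theta|/2\qquad(|\theta|\le3K).
\]
The left side is concave in $\theta$, zero at the origin, and negative for $2K<|\theta|\le3K$. Its
maximum over $\R^d$ is therefore at most $K$, and is attained at some $\bar\theta$ with
$|\bar\theta|\le2K$. By the Fenchel--Moreau theorem,
\[
  f(y)=\ip{\bar\theta}y-\Phi(\bar\theta)\le K .
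\]

\paragraph{Curvature.}
Let $p=\lfloor a/(256K\eta)\rfloor=\lfloor a\sqrt T/(64K)\rfloor$. Since $a^{-2}=m\le d$ and
$T\ge2^{12}K^2d$, we have $1\le p\le T/8$. Put $s=p\eta$ and $u=se_j$, so that
\[
  \frac a{512K}\le s\le\frac a{256K}.
\]
The adversary moves to $\bar\theta-u$ within $T/2$ rounds. It then makes as many round trips to
$\bar\theta+u$ as it can, in steps $\pm\eta e_j$, and plays zero in the remaining rounds. A trip
takes $4p$ rounds, so there are at least $\lfloor T/(8p)\rfloor\ge T/(16p)$ trips.

Over one trip the values of $\Phi$ in $\sum A_t$ cancel, and so do the two visits to each
intermediate point. What remains is $\eta w$, where
$w=\ip{x(\bar\theta+u)-x(\bar\theta-u)}{e_j}\ge0$. By~\eqref{eq:identity},
$w\le16pK/(\eta T)=256Ks$. Convexity of $\Phi$ now gives
\[
  \Phi(\bar\theta+u)+\Phi(\bar\theta-u)-2\Phi(\bar\theta)\le sw\le256Ks^2 .
\]
Adding the two inequalities
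$f(y\pm ae_j)\ge\ip{\bar\theta\pm u}{y\pm ae_j}-\Phi(\bar\theta\pm u)$ yields
\[
  2\Delta_jf(y)\ge2as-256Ks^2\ge as\ge\frac{a^2}{512K},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:lower}, part 3}\label{app:sc}

Let $F=\lambda f$ be self-concordant. For interior points $y$ and $y+v$, put
$t^2=v^\top\nabla^2F(y)v$ with $t\ge0$. Integrating the self-concordance inequality along the
segment gives the standard bounds
\[
  t-\log(1+t)\le F(y+v)-F(y)-\ip{\nabla F(y)}v\le-t-\log(1-t),
\]
the second for $t<1$. The left side is at least $\frac14\min(t^2,1)$, and the right side is at
most $t^2$ when $t\le1/2$.

Put $\kappa=\lambda a^2/(2^{10}K)$. By Lemma~\ref{lem:geometry}, $\Delta_jF\ge\kappa$ on $\X/2$.
The upper bound above, with $v=\pm ae_j$, then shows that
$a^2\partial_j^2F\ge\min(\kappa,1/4)$ on $\X/2$.

Consider the path with $k=5$, whose blocks are $4$-wise independent. Condition on $y=y_{i-1}$, and
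write $\xi=\xi^i$. Let $H$ be the restriction of $a^2\nabla^2F(y)$ to the $i$-th block, and let
$U=\xi^\top H\xi$. Then
\[
  \E U=\operatorname{tr}H\ge\min(5q\kappa,1),\qquad
  \E U^2=(\operatorname{tr}H)^2+2\sum_{j\ne j'}H_{jj'}^2\le3(\E U)^2,
\]
because $H$ is positive semidefinite. By the Paley--Zygmund inequality, $U\ge\E U/2$ with
probability at least $1/12$. Since $\E\xi=0$,
\[
  \E F(y+a\xi)-F(y)\ge\tfrac14\,\E\min(U,1)\ge\tfrac1{96}\min(5q\kappa,1).
\]
Summing over the blocks gives $\osc_{\X/2}F\ge b\min(5q\kappa,1)/96$.

Suppose that $5q\kappa\le1$. By~\eqref{eq:params}, this lower bound is then
\[
  \frac{\lambda b\delta^2}{96\cdot2^{10}K}\ge\frac43\lambda K,
\]
whereas Lemma~\ref{lem:geometry} gives $\osc_{\X/2}F\le\lambda K$. Hence $5q\kappa>1$, and
$\osc_{\X/2}F\ge b/96\ge N/960$. \qed

\subsection{Proof of Theorem~\ref{thm:pieces}}\label{app:pieces}

Write $f=\max_\iota g_\iota$, and let $y\in\X/2$. Every ball around $y$ is covered by the finitely
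many closed sets $\{f=g_\iota\}$, so it contains an interior point of one of them. Hence there is
a piece $g$ such that $y$ is a limit of interior points of $\{f=g\}$. At those points, strong
convexity gives $\partial_j^2g\ge\norm{e_j}_{\LL^c}^2/K=1/(16K)$ for all $j$. By continuity the
same holds at $y$, and $g(y)=f(y)$.

Consider the path with $k=3$, whose blocks are pairwise independent. Condition on $y=y_{i-1}$ and
choose $g$ as above. Then
\[
  \E f(y+a\xi^i)\ge\E\,g(y+a\xi^i)\ge f(y)+\frac{\delta^2}{32K}-\frac{L\delta^3}6 .
\]
Summing over the blocks gives $K\ge b\delta^2\big(\frac1{32K}-\frac{L\delta}6\big)$.
By~\eqref{eq:params}, $L\ge1/(6K\delta)\ge c\sqrt d/(K^3\sqrt{\log 2K})$. \qed

\end{document}
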